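# Optimal linear decomposition for nonconvex programming problems with smooth low-rank nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear decomposition replaces a nonconvex program by linear subproblems, one for each cell of a cover chosen independently of the linear data. This paper determines how many cells are needed. If the nonlinear terms form a fixed real analytic map on a polytope, the least number for additive accuracy $\varepsilon$ is $\Theta(\varepsilon^{-\alpha})$, where $\alpha$ is a rational number given by the Taylor expansions of the map. No convexity, monotonicity or nondegeneracy is assumed, and the lower bound allows arbitrary convex subproblems. Consequently, the least number of binary variables in a mixed-binary linear or convex relaxation of such a map is $\alpha\log_2(1/\varepsilon)+O(1)$. For $C^\infty$ maps the same formula for $\alpha$ gives $\varepsilon^{-\alpha+o(1)}$ cells. The exponent is half the maximal Hessian rank for one analytic function and half the noncommutative rank for a quadratic system. For an explicit pair of cubics it is $7/3$.

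**MSC:** 90C26; 90C11; 41A25

**Keywords:** nonconvex programming; linear decomposition; piecewise linear relaxation; noncommutative rank; computational complexity

## 1 Introduction

We study nonconvex programs whose nonlinear terms depend on $k$ linear forms:

$$
(P):\quad\begin{cases}\min\ c^\top x,\\ \text{s.t. } Bx=T(Ax),\quad x\in\Omega .\end{cases}
$$

Here $\Omega\subset\mathbb R^n$ is a polytope, $A\in\mathbb R^{k\times n}$, $B\in\mathbb R^{m\times n}$ and $T=(T_1,\dots,T_m)$. Minimizing a low-rank function $\varphi(Ax)$ is the case $m=1$, with one added variable. Bilinear, multiplicative and fractional programs, including those with nonlinear constraints, also take this form. Except in Section 2.4, where (A2) is relaxed, we assume:

- (A1) $A\Omega\subseteq H$, where $H\subset\mathbb R^k$ is a fixed full-dimensional polytope;
- (A2) $T$ is a fixed real analytic map on a neighborhood of $H$.

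Constants may depend on $T$ and $H$, but not on $n$, $\Omega$, $A$, $B$, $c$ or the accuracy $\varepsilon$.

A standard approach covers $H$ by cells and solves one linear program per cell. For monotone objectives of bounded growth, Mittal and Schulz [2] used a $k$-dimensional grid. Shen and Wang [1] lowered its dimension to $k-1$, and singled out this dimension as the quantity that governs the cost. Related schemes exist for quasi-concave [3], fractional [4] and indefinite quadratic [5] objectives. The same covers underlie piecewise linear relaxations in mixed-integer programming [6–8], and Lubin et al. [9] gave a general method for bounding the number of integer variables from below.

For smooth $T$, a uniform grid with $O(\varepsilon^{-k/2})$ cells always suffices. Sharp estimates are known in nondegenerate situations, such as strictly curved convex functions [10], planar finite element meshes [11] and a single bilinear term [12]. Structured programs, however, are often degenerate. For example, the terms $sy_1,\dots,sy_p$ need only $O(\varepsilon^{-1})$ cells, however large $p$ is. We know of no earlier determination of the exponent for a general system.

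This article finds that exponent. At a point $y$, choose linear coordinates $h_1,\dots,h_k$ and weights $w_i\ge0$ so that every nonlinear monomial in the Taylor series of $T$ has weight at least one. Let $\alpha(y)$ be the least possible value of $\sum_iw_i$, and let $\alpha=\max_H\alpha(y)$. We prove that $\Theta(\varepsilon^{-\alpha})$ subproblems are necessary and sufficient.

The result has the following features. First, it holds for every analytic system, with no logarithmic loss at degenerate points. Second, it determines the least number of binary variables in a relaxation up to an additive constant. Third, it identifies when the uniform grid has optimal order: exactly when the Hessians have full noncommutative rank at some point. Finally, the exponent need not be a half-integer. The lower bound applies to decompositions fixed independently of the linear data. It is not a running-time bound for methods that adapt to $\Omega$.

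Several ingredients come from other areas. The number $\alpha(y)$ is a real version of Derksen's $G$-stable rank [13], in the form given for ideals by Jiang [14]. Gressman [15] used invariant theory to relate submanifolds to volumes of convex sets. Our choice of a canonical cell follows Kempf's idea of an optimal destabilizing direction [16], and our covering lemma is modeled on Vitushkin's entropy bounds [17].

Section 2 states the equivalent covering problem and solves it. Section 3 gives the algorithm, evaluates the exponent and treats binary variables. Sections 4 and 5 contain conclusions and open questions.

## 2 Equivalent problem and its decomposition technique

### 2.1 Equivalent problem

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or Frobenius norm. An *$\varepsilon$-solution* of (P) is a point $x\in\Omega$ with $|Bx-T(Ax)|\le\varepsilon$ whose cost is at most the optimal value of (P). Put

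$$
G_\varepsilon=\{(y,z)\in H\times\mathbb R^m:\ |z-T(y)|\le\varepsilon\}.
$$

Given compact convex sets $C_1,\dots,C_N\subset H\times\mathbb R^m$, consider the subproblems

$$
P(C_j):\quad \min\{c^\top x:\ x\in\Omega,\ (Ax,Bx)\in C_j\}.
$$

The decomposition method returns the best of their solutions. If there is none, it declares (P) infeasible.

**Proposition 1** *The method returns an $\varepsilon$-solution or a correct declaration for every instance if and only if*

$$
G_0\subseteq C_1\cup\dots\cup C_N\subseteq G_\varepsilon. \tag{2.1}
$$

*Proof* The first inclusion makes the union of the subproblems a relaxation of (P), and the second bounds the violation. For the converse, use the instances in which $(Ax,Bx)$ takes a single value. □

Let $N(\varepsilon)$ be the least number of convex sets satisfying (2.1). Taking closures shows that compactness is no restriction.

For a $k\times k$ matrix $E$, let $t_\beta(y,E)\in\mathbb R^m$ be the coefficient of $h^\beta$ in the Taylor series of $h\mapsto T(y+Eh)$. For a multi-index, $|\beta|$ denotes its degree. Given an invertible $U$ and $w\in\mathbb R^k_+$, call $(U,w)$ *adapted at $y$* if

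$$
t_\beta(y,U)=0\quad\text{whenever }|\beta|\ge2\text{ and }w^\top\beta<1. \tag{2.2}
$$

Define

$$
\alpha(y)=\inf\Big\{\sum_i w_i:\ (U,w)\text{ is adapted at }y\Big\},\qquad \alpha=\sup_{y\in H}\alpha(y). \tag{2.3}
$$

Replacing $w_i$ by $\min(w_i,1)$ preserves (2.2). So does Gram–Schmidt orthonormalization of the columns $u_i$ of $U$, taken in order of increasing weight. From now on $U$ is orthogonal.

Since the inequality in (2.2) is strict, adaptedness passes to the limit when $U$, $w$ and all Taylor coefficients converge. Hence the infimum in (2.3) is attained. It is lower semicontinuous in $y$, and more generally under convergence of all Taylor coefficients.

**Theorem 1** *Under (A1) and (A2), the number $\alpha$ is rational and*

$$
N(\varepsilon)=\Theta(\varepsilon^{-\alpha})\qquad(\varepsilon\to0).
$$

*The upper bound is attained by sets cut from $H\times\mathbb R^m$ by $2k+2m$ linear inequalities each.*

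In the proof, *definable* means globally subanalytic. This class contains restricted analytic functions and is closed under first-order definitions. We use the following standard facts [17–19].

- Definable families admit definable choice and $C^1$ cell decomposition, uniformly in their parameters. The frontier $\overline M\setminus M$ of a cell is closed and has smaller dimension than $M$.
- Finitely many definable sets admit a compatible definable Whitney stratification.
- Definable functions of one variable have convergent Puiseux expansions at $0^+$.
- In a definable family of $j$-dimensional subsets of a fixed compact set, the $j$-dimensional volumes are bounded.

### 2.2 Linear decomposition technique

Write $\varepsilon^w=\operatorname{diag}(\varepsilon^{w_i})$. An adapted pair gives a box $y+U\varepsilon^w[-r,r]^k$ on which $T$ is nearly affine. The difficulty is that these boxes turn as $y$ moves, so a large box at every point need not yield a small cover. We choose the boxes so that their turning is controlled.

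Call an adapted pair *optimal at $y$* if it minimizes $\sum_iw_i$ and, subject to this, minimizes $\|w\|^2$.

**Lemma 1** *Optimal pairs exist at every $y\in H$, and their weights belong to one finite subset of $(\mathbb Q\cap[0,1])^k$. For each fixed $w$, the set of $(y,U)$ satisfying (2.2) is compact and definable.*

*Proof* By Frisch's theorem [20], the ring of germs of analytic functions on the compact semianalytic set $H\times[-1,1]^{k\times k}$ is Noetherian. Thus finitely many of the equations (2.2) imply the others, which proves the last assertion. Also, the common zero sets of such functions form a Noetherian topology on $H\times O(k)$.

Let $I(y,U)$ be the monomial ideal generated by the $h^\beta$ with $|\beta|\ge2$ and $t_\beta(y,U)\ne0$. For a closed set $Z$, let $I_Z$ be generated by the nonlinear monomials whose coefficients do not vanish identically on $Z$. Finitely many of them, $h^{\beta_1},\dots,h^{\beta_p}$, generate $I_Z$. Then $I(y,U)=I_Z$ on $Z$, except on the proper closed subsets $Z\cap\{t_{\beta_i}=0\}$. By Noetherian induction, only finitely many ideals $I(y,U)$ occur.

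For each ideal, the weights satisfying (2.2) form a rational polyhedron. On it, the two successive minimizations have a unique solution, which is rational. □

Call a family $(y_\varepsilon,E_\varepsilon)$, with $y_\varepsilon\in H$ and $E_\varepsilon$ bounded, *flat* if there is a constant $K$ such that, for all small $\varepsilon$,

$$
|t_\beta(y_\varepsilon,E_\varepsilon)|\le K^{|\beta|}\varepsilon\qquad(|\beta|\ge2).
$$

By Cauchy's estimates, this means that $T(y_\varepsilon+E_\varepsilon h)$ is within $O(\varepsilon)$ of an affine map on a fixed complex ball around $h=0$. We need three properties.

- (F1) Flatness is preserved when $E_\varepsilon$ is multiplied on the right by orthogonal matrices. It is also preserved when $y_\varepsilon$ is replaced by $y_\varepsilon+E_\varepsilon h_\varepsilon\in H$ with $h_\varepsilon\to0$.
- (F2) If $(U_\varepsilon,w)$ is adapted at $y_\varepsilon$, then $(y_\varepsilon,U_\varepsilon\varepsilon^w)$ is flat, with $K$ depending only on $T$ and $H$.
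- (F3) If $(y_\varepsilon,U_\varepsilon\varepsilon^{v_\varepsilon})$ is flat and $(y_\varepsilon,U_\varepsilon,v_\varepsilon)\to(y,U,v)$ along a sequence $\varepsilon\to0$, then $(U,v)$ is adapted at $y$.

Property (F1) follows from the description by complex balls. The other two follow from $t_\beta(y,U\varepsilon^v)=\varepsilon^{v^\top\beta}t_\beta(y,U)$.

**Lemma 2** *Let $Y\subseteq H$ be open and let $U:Y\to O(k)$ be of class $C^1$. Suppose that $(U(y),w)$ is optimal at every $y\in Y$. Then*

$$
u_a^\top\,\partial_{u_i}u_b=0\qquad\text{whenever } w_a>w_b+w_i. \tag{2.4}
$$

*Proof* Suppose that (2.4) fails at $y$, and put $2\gamma=w_a-w_b-w_i>0$. Define

$$
y_\varepsilon=y+\varepsilon^{w_i+\gamma}u_i(y),\qquad E=U(y)\varepsilon^w,\qquad E'=U(y_\varepsilon)\varepsilon^w .
$$

Both $(y_\varepsilon,E)$ and $(y_\varepsilon,E')$ are flat, by (F1) and (F2). Take a singular value decomposition $E^{-1}E'=O_1DO_2$, and note that $\det D=1$. The $(a,b)$ entry of $E^{-1}E'$ is

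$$
\varepsilon^{w_b-w_a}\,u_a(y)^\top u_b(y_\varepsilon),
$$

which has exact order $\varepsilon^{-\gamma}$. Therefore

$$
\|\log D\|\ge\gamma\log(1/\varepsilon)-O(1). \tag{2.5}
$$

Let $E''=EO_1D^{1/2}$. Since $D$ is diagonal and $EO_1D=E'O_2^\top$, we have

$$
|t_\beta(y_\varepsilon,E'')|^2=|t_\beta(y_\varepsilon,EO_1)|\cdot|t_\beta(y_\varepsilon,E'O_2^\top)|.
$$

Hence $(y_\varepsilon,E'')$ is flat. Write its singular value decomposition as $E''=U_\varepsilon\varepsilon^{v_\varepsilon}O_3$. Comparing determinants gives $\sum_j v_{\varepsilon,j}=\sum_jw_j$.

Put $S=EE^\top$, $S'=E'E'^\top$ and $S''=E''E''^\top$. From $D\preceq(I+D^2)/2$ we get $S''\preceq(S+S')/2\preceq I$, so $v_\varepsilon\ge0$.

The matrix $S''$ is the geometric mean of $S$ and $S'$. For the distance $d(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|$, the semiparallelogram law [21, Chapter 6] states that

$$
d(I,S'')^2\le\tfrac12d(I,S)^2+\tfrac12d(I,S')^2-\tfrac14d(S,S')^2 .
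$$

Here $d(S,S')=2\|\log D\|$. Dividing by $4\log^2(1/\varepsilon)$ and using (2.5), we obtain

$$
\|v_\varepsilon\|^2\le\|w\|^2-\gamma^2/4+o(1).
$$

By (F1) and (F3), a limit point of $(U_\varepsilon,v_\varepsilon)$ is adapted at $y$. Its weights have the same sum as $w$ and a smaller norm. This contradicts optimality. □

Lemma 2 gives no bound on the remaining derivatives of $U$, which may be unbounded near degenerate points. We therefore count in the space of boxes instead of in $H$. Let $\mathcal A$ be the group of invertible matrices

$$
g(y,E)=\begin{pmatrix}1&0\\ y&E\end{pmatrix},
$$

with rows and columns numbered $0,\dots,k$. Put $\omega=g^{-1}dg$, and give $\mathcal A$ the left-invariant metric $\sum_{a,b}\omega_{ab}^2$.

**Lemma 3** *Let $X_\varepsilon$, $0<\varepsilon\le1$, be a definable family of compact subsets of $\mathcal A$, and let $\sigma\ge0$. Suppose that, for each $j\ge1$, every definable family of $j$-dimensional $C^1$ submanifolds $M_\varepsilon\subseteq X_\varepsilon$ has volume $O(\varepsilon^{-\sigma})$. Then, for each fixed $s>0$, the set $X_\varepsilon$ is covered by $O(\varepsilon^{-\sigma})$ balls of radius $s$ centered in $X_\varepsilon$.*

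*Proof* We use induction on $j=\max_\varepsilon\dim X_\varepsilon$. If $j=0$, the sets have bounded cardinality.

For $j\ge1$, decompose $X_\varepsilon$ into boundedly many $C^1$ cells. After refinement, each $j$-dimensional cell $M$ has a fixed set $J$ of $j$ entries of $\omega$ whose exterior product on $TM$ is everywhere largest in absolute value.

Let $X'_\varepsilon$ be the union of the lower-dimensional cells and the frontiers of all cells. It is compact and has dimension less than $j$. By induction with radius $s/2$, all points within distance $s/2$ of $X'_\varepsilon$ are covered by $O(\varepsilon^{-\sigma})$ balls of radius $s$.

Let $p\in M$ be farther than $s/2$ from $X'_\varepsilon$. We claim that the part of $M$ within distance $s/3$ of $p$ has volume at least a positive constant depending only on $k$ and $s$. By left invariance, we may assume $p=I$.

By Cramer's rule, every entry of $\omega$ on $TM$ is a combination of the entries in $J$ with coefficients of absolute value at most one. Near the identity, $\omega=dg+O(\|g-I\|\,\|dg\|)$. Hence the coordinate projection $\pi(g)=(g_{ab})_{(a,b)\in J}$ satisfies

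$$
\|d\pi(\xi)\|\ge c_0\|\omega(\xi)\|\qquad(\xi\in TM)
$$

on a ball of radius $s_0\le s/3$ around $I$. The constants $c_0,s_0>0$ depend only on $k$ and $s$.

The intersection of $M$ with this closed ball is compact, because the ball misses the frontier of $M$. Every segment from $\pi(I)$ of length less than $c_0s_0$ therefore lifts to a path in $M$ of length less than $s_0$. Thus the image under $\pi$ contains a $j$-dimensional ball of radius $c_0s_0$. Since $\pi$ is Lipschitz near $I$, the claim follows.

Take a maximal $s$-separated set of such points $p$. Their balls of radius $s/3$ are disjoint, so the volume hypothesis bounds their number by $O(\varepsilon^{-\sigma})$. Their balls of radius $s$ cover the rest of $M$. □

*Proof of the upper bound in Theorem 1* By Lemma 1, $\alpha(y)$ takes finitely many values, all rational. By definable choice and cell decomposition, $H$ is covered by the closures of finitely many open definable sets $Y$ as in Lemma 2, each with a definable map $U$ and a fixed rational $w$. Fix one of them, put $w_0=0$, and let

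$$
\Gamma=\{g(y,U(y)):y\in Y\},\qquad \Lambda_\varepsilon=\operatorname{diag}(\varepsilon^{w_0},\dots,\varepsilon^{w_k}).
$$

The set $\overline\Gamma$ is compact. For each $g(y,U)\in\overline\Gamma$, the pair $(U,w)$ is adapted at $y$. We verify the hypothesis of Lemma 3 for $X_\varepsilon=\overline\Gamma\Lambda_\varepsilon$ and $\sigma=\alpha$.

Give $\omega_{ab}$ the *degree* $w_a-w_b$. On $\Gamma$, for $a,b\ge1$,

$$
\omega_{a0}=u_a^\top dy,\qquad \omega_{ab}=\sum_i(u_a^\top\partial_{u_i}u_b)\,\omega_{i0}.
$$

By Lemma 2, for every $\kappa>0$ the entries of degree at least $\kappa$ are combinations of the $\omega_{i0}$ with $w_i\ge\kappa$. Thus every tangent space $L$ of $\Gamma$ satisfies

$$
\operatorname{rank}\{\omega_{ab}|_L:\ w_a-w_b\ge\kappa\}\le\#\{i:w_i\ge\kappa\}\qquad(\kappa>0). \tag{2.6}
$$

This property passes to limits and to subspaces.

Let $M\subseteq\overline\Gamma$ be a definable $C^1$ manifold of dimension $j$. Take a Whitney stratification of $\overline\Gamma$ compatible with $M$ and $\Gamma$. By Whitney's condition (a), almost every tangent space of $M$ lies in a limit of tangent spaces of $\Gamma$, and so satisfies (2.6). On such a space, any set $J$ of linearly independent entries of $\omega$ satisfies

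$$
\sum_{(a,b)\in J}(w_a-w_b)\le\int_0^\infty\#\{i:w_i\ge\kappa\}\,d\kappa=\sum_iw_i\le\alpha .
$$

Right multiplication by $\Lambda_\varepsilon$ multiplies $\omega_{ab}$ by $\varepsilon^{-(w_a-w_b)}$. The Cauchy–Binet formula now gives

$$
\operatorname{vol}_j(M\Lambda_\varepsilon)\le\varepsilon^{-\alpha}\operatorname{vol}_j(M).
$$

The last factor is bounded when $M$ ranges over a definable family, because $\overline\Gamma$ is compact. Hence Lemma 3 applies.

By (F2), there are constants $r,K>0$ such that, for every $g(y,U)\in\overline\Gamma$,

$$
|T(y')-T(y)-DT(y)(y'-y)|\le K\varepsilon\quad\text{for } y'\in H\cap\big(y+U\varepsilon^w[-r,r]^k\big). \tag{2.7}
$$

If $g(y',U')\Lambda_\varepsilon$ is within a small distance $s$ of $g(y,U)\Lambda_\varepsilon$, left invariance gives $|\varepsilon^{-w}U^\top(y'-y)|=O(s)$. For $s$ small enough, the centers supplied by Lemma 3 therefore give $O(\varepsilon^{-\alpha})$ boxes (2.7) covering $\overline Y$.

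For each box, take the points $(y',z)$ with $y'$ as in (2.7) and $|z-T(y)-DT(y)(y'-y)|\le K\varepsilon$. These sets, over all $Y$, satisfy (2.1) with accuracy $2K\varepsilon$. □

### 2.3 Optimality of the decomposition

*Proof of the lower bound in Theorem 1* Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_k\}$. Define $\mu(y,\varepsilon)$ as the largest value of $|\det E|$ such that $y+E\Delta\subseteq H$ and $T(y+Eh)$ is within $\varepsilon$ of an affine map $\ell(h)$ on $\Delta$. This function is positive, bounded and definable.

Let closed convex sets $C_j$ satisfy (2.1), and let $Q_j\subseteq H$ be their projections. We first show that

$$
\operatorname{vol}Q_j\le2^k\mu(y,\varepsilon)\qquad\text{for every }y\in Q_j. \tag{2.8}
$$

We may assume that $Q_j$ has interior. Choose $q_1,\dots,q_k\in Q_j$ maximizing $|\det E|$, where $E$ has columns $q_i-y$. Cramer's rule gives $Q_j\subseteq y+E[-1,1]^k$. Now lift $y,q_1,\dots,q_k$ to points of $C_j$. Their convex hull is the graph of an affine map over $y+E\Delta$, and it lies in $G_\varepsilon$. This proves (2.8).

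Next fix $y$, and choose maximizers $E_\varepsilon,\ell_\varepsilon$ for $\mu(y,\varepsilon)$ definably in $\varepsilon$. They are bounded, so after a substitution $\varepsilon=\tau^q$ they are analytic at $\tau=0$. The map

$$
\Phi(\tau,h)=T(y+E_{\tau^q}h)-\ell_{\tau^q}(h)
$$

is analytic near $(0,0)$, and $|\Phi|\le\tau^q$ for $\tau>0$ and $h\in\Delta$. Its coefficients of $1,\tau,\dots,\tau^{q-1}$ vanish on an open set of $h$, and hence identically. Thus $\Phi/\tau^q$ is analytic near $(0,0)$, so $(y,E_\varepsilon)$ is flat.

The singular values of $E_\varepsilon$ are positive, bounded and definable. They therefore have exact orders $\varepsilon^{v_1},\dots,\varepsilon^{v_k}$ with $v\ge0$. By (F1) and (F3), some pair $(U,v)$ is adapted at $y$. Consequently,

$$
\mu(y,\varepsilon)=O_y(\varepsilon^{\alpha(y)}).
$$

The function $\alpha(y)$ is lower semicontinuous and takes finitely many values. So the set where $\alpha(y)=\alpha$ is nonempty and relatively open in $H$. It is covered by the definable sets

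$$
Z_p=\{y\in H:\ \mu(y,\varepsilon)\le p\,\varepsilon^\alpha\text{ for all }0<\varepsilon\le1\},\qquad p=1,2,\dots,
$$

and hence some $Z_p$ has positive volume. By (2.8), every $Q_j$ that meets $Z_p$ has volume at most $2^kp\,\varepsilon^\alpha$. Since the $Q_j$ cover $H$, we conclude that

$$
N(\varepsilon)\ge\frac{\operatorname{vol}Z_p}{2^kp}\,\varepsilon^{-\alpha}.\qquad\square
$$

### 2.4 Smooth maps

Definition (2.3) uses only formal Taylor series, so it also makes sense for smooth maps.

**Theorem 2** *If $T$ is of class $C^\infty$ near $H$, then $N(\varepsilon)=\varepsilon^{-\alpha+o(1)}$. The upper bound is attained by polytopes.*

*Proof* Fix $\eta>0$ and an integer $d\ge\max(2,k/\eta)$.

*Upper bound.* For a full-dimensional simplex $S\subseteq H$, pull $T$ back to $\Delta$ and subtract the affine interpolant at the vertices. Call the result $T_S$, and put $\delta(S)=\max_\Delta|T_S|$.

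Let $\mathcal P$ be the set of polynomial maps of degree at most $d$ whose maximum norm on $\Delta$ is one and whose exponent (2.3) on $\Delta$ is at most $\alpha$. By semicontinuity, $\mathcal P$ is compact.

If $\operatorname{diam}S\le\varepsilon^{1/d}$, then $T_S$ is a polynomial of degree at most $d$ plus a remainder that is $O(\varepsilon^{1+1/d})$ in every $C^j$ norm. The exponent is invariant under invertible affine substitutions, nonzero scaling and addition of affine maps. Therefore, if also $\delta(S)\ge\varepsilon$, the distance from $T_S/\delta(S)$ to $\mathcal P$ tends to zero with $\varepsilon$, uniformly in $S$.

Apply Theorem 1 to $P\in\mathcal P$ with accuracy $\theta$, and triangulate the full-dimensional cells. This covers $\Delta$ by $O(\theta^{-\alpha})$ simplices with interpolation errors $O(\theta)$. For small $\theta$, the $(\alpha+\eta)$-th powers of these errors sum to less than $1/2$. The same cover works for all maps near $P$, and finitely many such neighborhoods cover $\mathcal P$.

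Thus, for small $\varepsilon$, every $S$ as above is covered by boundedly many simplices $S_j\subseteq S$ with

$$
\sum_j\delta(S_j)^{\alpha+\eta}\le\tfrac12\,\delta(S)^{\alpha+\eta}. \tag{2.9}
$$

Start with $O(\varepsilon^{-k/d})$ simplices of diameter at most $\varepsilon^{1/d}$ whose union is $H$. Refine a simplex whenever $\delta(S)\ge\varepsilon$. By (2.9), the sum of $\delta^{\alpha+\eta}$ over all descendants of one initial simplex is $O(1)$, so only $O(\varepsilon^{-\alpha-\eta})$ of them are refined. The interpolants on the final simplices give $N(2\varepsilon)=O(\varepsilon^{-\alpha-2\eta})$.

*Lower bound.* Fix $y\in H$. Suppose that $y_n\to y$, $\varepsilon_n\to0$ and $\mu(y_n,\varepsilon_n)\ge\varepsilon_n^{\alpha(y)-2\eta}$. Multiply the maximizing matrices by $\varepsilon_n^{1/d}$, and call the results $E_n$. Then $|\det E_n|\ge\varepsilon_n^{\alpha(y)-\eta}$.

For $|\beta|>d$ we have $t_\beta(y_n,E_n)=O_\beta(\varepsilon_n)$ directly. For $2\le|\beta|\le d$ the same bound follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $d$. Passing to singular value decompositions and taking a limit, as in (F3), gives an adapted pair at $y$ of total weight at most $\alpha(y)-\eta$. This is impossible.

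Hence $\mu(\cdot,\varepsilon)\le\varepsilon^{\alpha(y)-2\eta}$ on a fixed neighborhood of $y$ in $H$, for all small $\varepsilon$. By (2.8), $N(\varepsilon)$ is at least a constant times $\varepsilon^{-\alpha(y)+2\eta}$. Since $y$ and $\eta$ are arbitrary, the theorem follows. □

## 3 Algorithm and its computational complexity

### 3.1 ε-approximation algorithm

We return to (A2). The finitely many pairs $(\Gamma,w)$ and the constants $r,s,K$ of Section 2.2 depend only on $T$ and $H$.

**Algorithm 1**

**Step 0** Given a small $\varepsilon>0$, put $\theta=\varepsilon/(2K)$.

**Step 1** For each $(\Gamma,w)$, choose a maximal $s$-separated subset of $\overline\Gamma\Lambda_\theta$.

**Step 2** For each chosen node $g(y,U)\Lambda_\theta$, solve

$$
\begin{cases}
\min\ c^\top x,\\
\text{s.t. } |u_i^\top(Ax-y)|\le r\theta^{w_i},\quad i=1,\dots,k,\\
\qquad |Bx-T(y)-DT(y)(Ax-y)|\le\varepsilon/2,\quad x\in\Omega .
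\end{cases}
$$

**Step 3** Return the best solution found. If there is none, declare (P) infeasible.

A ball of radius $s/3$ contains at most one node of each separated set. So Section 2.2 and Proposition 1 show that the algorithm is correct and solves $O(\varepsilon^{-\alpha})$ linear programs. By Theorem 1, no decomposition satisfying (2.1) has smaller order. Step 1 does not involve the instance and is carried out once for each accuracy.

### 3.2 Computational complexity for the algorithm

We now evaluate $\alpha$. Let $\rho(y)$ be the minimum of $\operatorname{codim}V+\operatorname{codim}W$ over subspaces $V,W\subseteq\mathbb R^k$ such that

$$
v^\top\nabla^2T_j(y)\,v'=0\qquad(v\in V,\ v'\in W,\ j=1,\dots,m). \tag{3.1}
$$

By Fortin and Reutenauer [22], this is the *noncommutative rank* of the span of the Hessians. It is at least the rank of every matrix in that span, and it is the usual rank when $m=1$. Put $\rho=\max_H\rho(y)$.

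**Theorem 3** *Under (A1) and (A2),*

$$
\frac\rho2\le\alpha\le\frac{2k+\rho}{6}. \tag{3.2}
$$

*In particular, $\alpha=k/2$ if and only if $\rho=k$. If $T$ is quadratic, or if $m=1$, then $\alpha=\rho/2$.*

*Proof* Let $(U,w)$ be adapted at $y$, with $w\in[0,1]^k$. For $0<t<1$, the spaces $V=\operatorname{span}\{u_i:w_i<t\}$ and $W=\operatorname{span}\{u_i:w_i<1-t\}$ satisfy (3.1). Hence

$$
\rho(y)\le\#\{i:w_i\ge t\}+\#\{i:w_i\ge1-t\}.
$$

Integrating over $t$ gives $\rho(y)\le2\sum_iw_i$, and the first inequality follows.

Now take a minimizing pair in (3.1). The Hessians are symmetric, so we may replace it by $(V\cap W,V+W)$ and assume $V\subseteq W$. Give the weights $1/3$, $1/2$ and $2/3$ to bases of $V$, $W\cap V^\perp$ and $W^\perp$, respectively. Quadratic monomials of weight less than one are absent by (3.1), and all monomials of higher degree have weight at least one. The total weight is $(2k+\rho(y))/6$.

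If $T$ is quadratic, the weights $0$, $1/2$ and $1$ on the same spaces are adapted. Their total is $\rho/2$.

Finally, let $m=1$. On a dense open set, $\nabla T$ has constant rank $\rho$. There its local fibers are affine, a classical fact [23]. Indeed, the tangent space of a fiber is $\ker\nabla^2T$, the orthogonal complement of the tangent space of the local image of $\nabla T$, and so it is constant along the fiber. Give weight $0$ to the kernel and weight $1/2$ to its complement. This is adapted because the gradient is constant along the fiber. Semicontinuity extends the bound $\alpha(y)\le\rho/2$ to all of $H$. □

**Example 1** Let $T=(y_iy_j)$, with one term for each edge $ij$ of a graph. Then $\alpha$ is the fractional vertex cover number $\tau^*$. Every fractional cover is an adapted weight for the standard basis. Conversely, some optimal fractional matching is supported on disjoint edges and odd cycles covering $2\tau^*$ vertices. Their adjacency matrix has rank $2\tau^*$ and lies in the span of the Hessians.

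**Example 2** Let $T(a,b)=a\times b$, with $a,b\in\mathbb R^3$. Every nonzero combination of the Hessians $M_1,M_2,M_3$ has two positive, two negative and two zero eigenvalues. Nevertheless, $\alpha=3$.

To see this, note that $\sum_jM_j^2=2I$. If (3.1) holds, and $\Pi,\Pi'$ are the orthogonal projections onto $V,W^\perp$, then

$$
2\dim V=\sum_j\|\Pi'M_j\Pi\|^2\le\sum_j\|\Pi'M_j\|^2=2\operatorname{codim}W .
$$

Thus $\rho=6$.

This also limits decompositions of a single objective. The quartic $\varphi=\|z-a\times b\|^2$ has at most two negative Hessian eigenvalues at every point. Suppose that it is within $\varepsilon$ of the minimum of convex functions $f_1,\dots,f_N$ on $[-1,1]^6\times[-2,2]^3$. The sets $\{f_j\le\varepsilon\}$ satisfy (2.1) with accuracy $\sqrt{2\varepsilon}$, so $N$ is at least of order $\varepsilon^{-3/2}$. For a quadratic with two negative eigenvalues, $O(\varepsilon^{-1})$ convex subproblems suffice [5].

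**Example 3** Let $q(v)=v_0v_2-v_1^2$, and consider on $[-1,1]^5$ the cubics

$$
T_1=v_0\big(s_0+q(v)\big)+v_1s_1,\qquad T_2=v_1\big(s_0+q(v)\big)+v_2s_1 .
$$

We show that $\alpha=7/3$. Put $p=s_0+q(v)$. At any point, the quadratic Taylor terms in a direction with $dv=h$ are

$$
h_0\,dp+h_1\,ds_1+v_0q(h),\qquad h_1\,dp+h_2\,ds_1+v_1q(h).
$$

Both vanish on the three-dimensional space given by $dp=v_1h_1-v_0h_2$ and $ds_1=v_0h_1-v_1h_0$. Thus $\rho\le4$, and (3.2) gives $\alpha\le7/3$.

For the reverse inequality, let $(U,w)$ be adapted at the origin, with $w_1\le\dots\le w_5$. There the two Hessians send $(v,s)$ to

$$
(s_0,s_1,0,v_0,v_1)\qquad\text{and}\qquad(0,s_0,s_1,v_1,v_2).
$$

Their common kernel is zero, so $w_1+w_5\ge1$.

If $w_2+w_4<1$, both Hessians map the plane spanned by $u_1,u_2$ into one line. This forces $s=0$ on that plane. Then $(v_0,v_1)$ and $(v_1,v_2)$ satisfy the same nonzero linear equation, which leaves only one dimension for $v$. Hence $w_2+w_4\ge1$.

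If $w_3<1/3$, the quadratic and cubic terms vanish on $V=\operatorname{span}(u_1,u_2,u_3)$. The Hessian of $T_1+\lambda T_2$ has rank four, so $V$ contains its kernel vector $(\lambda^2,-\lambda,1,0,0)$ for every $\lambda$. Thus $V=\{s=0\}$. But the cubic term $v_0q(v)$ does not vanish there. Hence $w_3\ge1/3$, and $\sum_iw_i\ge7/3$.

This example attains the upper bound in (3.2) with $\rho=4<k$.

We turn to mixed-integer formulations. An *$\varepsilon$-relaxation* is a set between $G_0$ and $G_\varepsilon$ that is obtained from a convex set by requiring some auxiliary variables to be binary and then projecting.

**Corollary 1** *Under (A1) and (A2), the least number of binary variables in an $\varepsilon$-relaxation is*

$$
\alpha\log_2(1/\varepsilon)+O(1),
$$

*and linear constraints suffice to attain this. If $T$ is quadratic, the lower bound also holds for general integer variables. For rational quadratic $T$ and rational $H$, a formulation with this number of binary variables can be constructed in time polynomial in their encoding length and $\log(1/\varepsilon)$, even when $k$ and $m$ vary. The additive constant depends on $T$ and $H$.*

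*Proof* A relaxation with $p$ binary variables is a union of $2^p$ convex sets, so $2^p\ge N(\varepsilon)$. Conversely, label $N$ polytopes by distinct binary vectors of length $\lceil\log_2N\rceil$, and take the convex hull of the labeled copies (compare [7]). The first assertion now follows from Theorem 1.

For general integer variables we use the parity argument of [9]. Lift each point of $G_0$ to the formulation, and group the points by the parities of their $p$ integer variables. Two points of one group have their midpoint in $G_\varepsilon$. If $Q$ is the quadratic part of $T$, this gives $|Q(y-y')|\le4\varepsilon$. For a convex combination,

$$
\sum_i\lambda_iT(y_i)-T\Big(\sum_i\lambda_iy_i\Big)=\sum_{i<j}\lambda_i\lambda_jQ(y_i-y_j).
$$

So the convex hull of each group lies in $G_{2\varepsilon}$, and $2^p\ge N(2\varepsilon)$.

For the construction, a rational minimizing pair in (3.1) can be computed in deterministic polynomial time [24]. As in Theorem 3, it gives rational coordinates $h$ with adapted weights $w_i\in\{0,\frac12,1\}$. Shift and scale these coordinates so that $H\subseteq[0,1]^k$. For an integer $l\ge1$, write

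$$
h_i=\sum_{j=1}^{2lw_i}2^{-j}b_{ij}+r_i,\qquad b_{ij}\in\{0,1\},\quad 0\le r_i\le4^{-lw_i}.
$$

After substitution, $T$ is the sum of affine terms, products containing a binary factor, and $Q(r)$. The products have exact linear formulations. Also $|Q(r)|\le R\,4^{-l}$, where $R$ is the sum of the absolute values of the coefficients of $Q$ in these coordinates.

Choose the least $l$ with $R\,4^{-l}\le\varepsilon/2$, and replace $Q(r)$ by a free vector of norm at most $\varepsilon/2$. The result is an $\varepsilon$-relaxation of polynomial size with $\rho l$ binary variables. □

**Comparison with [1, 2]:** On a fixed box, the grids of [2] and [1] have $O(\varepsilon^{-k})$ and $O(\varepsilon^{-(k-1)})$ nodes. They treat a single monotone objective, need no smoothness, and control relative error over large ranges. Theorem 1 assumes analyticity and controls additive error. In return, it allows any fixed system of nonlinear terms, has exponent $\alpha\le k/2$, and comes with a matching lower bound for each individual system.

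## 4 Conclusions

For every fixed analytic system of nonlinear terms, the best decomposition chosen independently of the linear data has $\Theta(\varepsilon^{-\alpha})$ subproblems, with $\alpha$ given by (2.3). Linear subproblems attain this order, and convex ones cannot improve it. The same exponent governs smooth systems up to a factor $\varepsilon^{o(1)}$. It also determines the number of binary variables needed in a relaxation.

## 5 Results and discussion

Three questions are not settled here. The cells in Theorem 1 may overlap, and we do not know whether a partition of the same order always exists. Problem (P) imposes its nonlinear relations as equations. For inequalities our upper bound still holds, but convex directions can lower the exponent, and its exact value is not determined. Finally, a method that adapts to the convex set $\Omega$ may need fewer subproblems, and the best adaptive exponent for a general map remains to be found.
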